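\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[shortlabels]{enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}

\title{\textbf{A dichotomy for expectation-enforcing strategies\\ under imperfect monitoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autocratic (or ``zero-determinant'') strategy lets one player in a repeated game fix a linear relationship between expected payoffs, whatever the opponent does. For observed actions, Dimou and McAvoy showed that two-point strategies enforce everything that can be enforced, and that enforceability can be tested by linear programming. They left imperfect monitoring open. We determine exactly which finite monitoring structures preserve their conclusions. Fix rational signal probabilities for the enforcing player, which may depend on both players' actions, and any rational discount factor in $(0,1)$. If her observations have a complete sufficient statistic, then in every game with this monitoring two memory states suffice and enforceability is decidable in polynomial time. If they do not, then enforceability of a single relationship is undecidable among games with this monitoring, and some enforceable relationships cannot be enforced by any randomized finite automaton. There is no intermediate case. In the games that prove the second statement, several of the opponent's actions generate the same signal distribution, and he learns about past play only after a fixed delay, or never. For a particular monitoring structure we remove both features: undecidability persists when the opponent sees every action immediately and the enforcer merely misses an observation with arbitrarily small probability.
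\end{abstract}

\section{Introduction}

The control that one player has over a repeated interaction depends on what she can see and on what she can remember. Press and Dyson \cite{PD} found that, in the repeated prisoner's dilemma, remembering one round is enough to impose an equation $c_1\pi_X+c_2\pi_Y+c_3=0$ on the two expected payoffs. Such strategies were later studied with discounting \cite{HTS} and in general games \cite{MH,Ueda22}, where they are called ``autocratic.'' Dimou and McAvoy \cite{DM} then removed the restriction on memory. They proved that any relationship enforceable by some behavioral strategy is enforceable, at the same discount factor, by a strategy that moves between two mixed actions. As a result, enforceability reduces to a linear program. Recent work treats strategic exit \cite{Kangas} and stochastic games with deterministic transitions \cite{Ueda26}. In all of these studies, actions are observed.

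Much less is known when a player sees only a noisy signal. Work on observation errors in the prisoner's dilemma \cite{HRZ,MI,MMI} and on public signals \cite{UT} searches among memory-one strategies. The closely related belief-free equilibria \cite{Piccione,EV,EHO} use strategies that keep the opponent indifferent after every private history. An autocratic strategy need not have that property. Its continuation strategies may each fail to enforce anything, as long as the failures cancel on average over the signals that the opponent has not seen. In equilibrium problems, private information and delayed disclosure are known to create new possibilities \cite{AMP,Kandori}. Dimou and McAvoy list the role of memory under imperfect monitoring among their open problems. Two questions arise:
\begin{itemize}
\item For which kinds of monitoring are two-point strategies still universal?
\item When they are not, how complicated can enforcement become?
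\end{itemize}

We answer both questions for every finite monitoring structure with rational probabilities and every rational discount factor in $(0,1)$. The dividing line is completeness, in the statistical sense of Lehmann and Scheff\'e \cite{LS}. Each observation has a vector of likelihoods, indexed by what the opponent might have done. Monitoring is \emph{complete} if these vectors are linearly independent once proportional ones are merged.

Under complete monitoring, the theory of \cite{DM} survives. Two states suffice, enforceability is a linear program, and the opponent's information is irrelevant (Theorem~\ref{thm:complete}). This is the easier half, and it uses the recursion of \cite{DM,EHO}.

Our main result is the converse (Theorem~\ref{thm:main}). Over \emph{every} incomplete monitoring structure, there are fixed finite action sets on which it is undecidable whether a given relationship can be enforced. On the same action sets, some relationship is enforceable but not by any finite automaton, even a randomized one. For example, a channel that occasionally flips a bit is complete, while a channel that occasionally erases a bit is not. The games used in this theorem are large. In them, several of the opponent's actions share a signal distribution, and he learns about past play after a fixed delay or not at all. Theorem~\ref{thm:erasure} shows, for one monitoring structure arbitrarily close to perfect observation, that neither of the last two features is needed.

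Undecidability is familiar in planning with a hidden state \cite{Paz,MHC}, where the transitions of the state carry out a computation. A repeated game has no such state, and here the noise is fixed in advance, so the computation has to take place in the enforcer's own memory. We show that one scalar constraint can compel her to report her recent signals truthfully and then to run a prescribed linear recursion on them. Incompleteness makes this possible because a signal that is reported truthfully in one coordinate of her action cannot also be used in another.

Section~\ref{sec:background} describes the model and the undecidable problem that we use. Sections~\ref{sec:complete} and~\ref{sec:incomplete} treat complete and incomplete monitoring, and the dichotomy is summarized in Corollary~\ref{cor:dichotomy}. Section~\ref{sec:applications} applies the results to observation errors, missed observations, and inspection.

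\section{Background and auxiliary results}\label{sec:background}

\subsection{Repeated games with imperfect monitoring}

A \emph{monitoring structure} $P$ consists of finite sets $A$, $B$, $O$ and a distribution $P(\cdot\mid\alpha,\beta)\in\Delta(O)$ for each $(\alpha,\beta)\in A\times B$. We assume that these probabilities are rational. A \emph{game over $P$} consists of finite action sets $S_X$ and $S_Y$, surjections $\alpha:S_X\to A$ and $\beta:S_Y\to B$, and a function $\varphi:S_X\times S_Y\to\R$.

In round $t=0,1,\dots$, the players simultaneously choose $a_t\in S_X$ and $y_t\in S_Y$. Player $X$ (``she'') then observes $o_t\sim P(\cdot\mid\alpha(a_t),\beta(y_t))$. A strategy for $X$ maps her past actions and observations to $\Delta(S_X)$. By Kuhn's theorem, she may equivalently use private random variables. Functions of actions are extended linearly to mixed actions.

Player $Y$ (``he'') is \emph{uninformed} if he can use only exogenous sequences $(y_t)_{t\geqslant0}$ and their mixtures. He has \emph{delay $k$} if, in round $t$, he may also condition on all actions and observations from rounds up to $t-k-1$. Unless stated otherwise, his information may be anything between uninformed and delay $0$. This range covers arbitrary public or private signals for $Y$.

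\subsection{Autocratic strategies and memory}

\begin{definition}
Let $\lambda\in(0,1)$. A strategy for $X$ is \emph{$(\varphi,\lambda)$-autocratic} if
\[
\E\Big[\sum_{t\geqslant0}\lambda^t\varphi(a_t,y_t)\Big]=0
\]
against every strategy of $Y$. If such a strategy exists, then $\varphi\equiv0$ is \emph{$\lambda$-enforceable}.
\end{definition}

We call this expectation the \emph{total}. A linear payoff relationship corresponds to $\varphi=c_1u_X+c_2u_Y+c_3$, where $u_X$ and $u_Y$ are the stage payoffs. Every $\varphi$ arises in this way, for instance when $u_Y=\varphi$ and $X$ wishes to set $\pi_Y=0$.

A \emph{finite-state strategy} has finitely many states, a random initial state, a mixed action for each state, and random transitions that depend on the state, action, and observation. Every memory-$n$ strategy is of this form. The two-point strategies of \cite{DM} update their mixing probability affinely, so their counterparts here are the strategies with two states.

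\subsection{Complete monitoring}

\begin{definition}
The \emph{likelihood vector} of $(\alpha,o)$ is $\ell_{\alpha,o}\coloneqq(P(o\mid\alpha,\beta))_{\beta\in B}$. Group the nonzero likelihood vectors into classes of proportional vectors. The structure $P$ is \emph{complete} if representatives of the classes are linearly independent, and \emph{incomplete} otherwise.
\end{definition}

The class of $(\alpha,o)$ is a minimal sufficient statistic for $\beta$. Completeness says that no nonzero function of this statistic has mean zero for every $\beta$.

\subsection{An undecidable problem about linear recursions}

Fix $d\coloneqq70$ and the language $\mathcal L\coloneqq00\{10,110,\dots,1^70\}^*$. Given matrices $M_0,M_1$ and a binary word $w=w_1\cdots w_n$, write $M_w\coloneqq M_{w_n}\cdots M_{w_1}$.

\begin{definition}
A \emph{system} consists of rational $d\times d$ matrices $M_0,M_1$ and a rational vector $v$ such that $\|M_0\|,\|M_1\|,\|v\|\leqslant1/2$ (in the sup norm and its operator norm), $M_0^3=0$, and $\val(w)\coloneqq(M_wv)_1$ vanishes for $w\notin\mathcal L$. It is \emph{positive} if $\val(w)\geqslant0$ for all $w$.
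\end{definition}

The next two lemmas adapt standard constructions for probabilistic automata \cite{Paz,BC} and positive realizations \cite{BF}.

\begin{lemma}\label{lem:pcp}
It is undecidable whether a system is positive. Moreover, there is a positive system, the \emph{rotation system}, with $\val(00(10)^n)=c\rho^n(1+\cos n\vartheta)$, where $c,\rho>0$ and $e^{i\vartheta}=(3+4i)/5$.
\end{lemma}

\begin{proof}
Take rational $7\times7$ matrices $A_1,\dots,A_7$ and a rational vector $v'$. Split $\R^d$ into ten blocks of size seven, named $f_0,\dots,f_7,g,g'$, with $f_0$ first. Let $M_1$ copy $f_{i-1}$ to $f_i$ for $1\leqslant i\leqslant7$. Let $M_0$ copy $g$ to $g'$, copy $g'$ to $f_0$, and map $f_i$ to $f_0$ by $A_i$ for $1\leqslant i\leqslant7$. All other blocks of $M_0$ and $M_1$ are zero. Let $v$ equal $v'$ in block $g$ and zero elsewhere. Then $M_0^3=0$, the function $\val$ vanishes outside $\mathcal L$, and
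\[
\val(00\,1^{i_1}0\cdots1^{i_n}0)=(A_{i_n}\cdots A_{i_1}v')_1 .
\]
Multiplying $M_0,M_1,v$ by a small positive rational gives a system with the same signs.

Post's correspondence problem asks whether some nonempty sequence of given pairs of words has equal concatenations in its two components. It is undecidable for seven pairs \cite{MS}. Write the words with the digits $1$ and $2$, and let $U,U'$ be the decimal values of the two concatenations. Appending a pair acts affinely on $(U,U')$, hence linearly on $(1,U,U',U^2,UU',U'^2)$. Add a seventh coordinate $e$, which is $1$ initially and $0$ after any pair is appended. The linear functional $(U-U')^2-1+e$ is negative exactly at solutions, and a change of basis makes it the first coordinate. This proves the first claim.

For the second, let $A_1$ act on $(1,\cos n\vartheta,\sin n\vartheta,0,0,0,0)$ by increasing $n$, let the other $A_i$ be zero, and use the functional $1+\cos n\vartheta$.
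\end{proof}

Let $\Xi\coloneqq\{0,1\}\times\{-1,1\}^{d-1}$. To ``draw $\xi$ with mean $x$,'' for $x$ in the convex hull of $\Xi$, means to draw $\xi\in\Xi$ with independent coordinates and $\E\xi=x$.

\begin{lemma}\label{lem:readout}
Consider a system.
\begin{enumerate}[(a)]
\item If it is positive, then every point obtained from $0$ by applying the maps $x\mapsto M_0x+v$, $x\mapsto M_1x+v$, and $x\mapsto v$ lies in the convex hull of $\Xi$.
\item Suppose that $\gamma_0,\gamma_1>0$ and that vectors $x(w)$, indexed by binary words, satisfy $x(wb)=\gamma_bM_bx(w)+v$ and $x(w)_1\geqslant0$. Then the system is positive.
\item In the setting of (b), for the rotation system, $x(000(10)^n)_1$ cannot be written for all $n$ as $\iota^\top W^n\jmath$ with a nonnegative matrix $W$ and nonnegative vectors $\iota,\jmath$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point in (a) has norm at most $1$ and is a sum of vectors of the form $M_wv$, so its first coordinate is nonnegative.

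For (b), let $w\in\mathcal L$ and write $\gamma_w\coloneqq\prod_i\gamma_{w_i}$. Since $0w$ begins with $000$, the initial vector is annihilated, and $x(0w)$ is the sum of $\gamma_{w'}M_{w'}v$ over all suffixes $w'$ of $w$. The factor $00$ occurs only at the start of $w$, so no proper suffix lies in $\mathcal L$. Hence $0\leqslant x(0w)_1=\gamma_w\val(w)$.

By this formula, the sequence in (c) equals $c\rho^n(1+\cos n\vartheta)$ for new constants $c,\rho>0$. Suppose it has the stated form. Delete every index that is not on a path of $W$ from the support of $\iota$ to the support of $\jmath$. The sequence is unchanged, and every entry of $W^n$ is now $O(\rho^n)$. Thus $W$ has spectral radius at most $\rho$, while $\rho e^{i\vartheta}$ must be an eigenvalue. By the Perron--Frobenius theorem, $e^{i\vartheta}$ is a root of unity. This is impossible because $(3+4i)/5$ is not an algebraic integer.
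\end{proof}

\section{Autocratic strategies under complete monitoring}\label{sec:complete}

Suppose that $P$ is complete. For $(\alpha,o)$ in class $K$, write $\ell_{\alpha,o}=\gamma(\alpha,o)\,c_K$, where $c_K$ is the representative of $K$. For each $\alpha$, the vectors $\ell_{\alpha,o}$ sum to $(1,\dots,1)$. By linear independence, the sum of $\gamma(\alpha,o)$ over those $o$ with $(\alpha,o)\in K$ does not depend on $\alpha$. Rescale $c_K$ so that this sum is $1$. Then $c_K(\beta)$ is the probability of class $K$, whichever action $X$ takes.

\begin{theorem}\label{thm:complete}
Let $P$ be complete and $\lambda\in(0,1)$. In any game over $P$, the relationship $\varphi\equiv0$ is $\lambda$-enforceable if and only if there are $\tau^\pm\in\Delta(S_X)$, numbers $\theta^-\leqslant0\leqslant\theta^+$, and numbers $w_K^\pm\in[\theta^-,\theta^+]$ such that
\begin{equation}\label{eq:lp}
\theta^\pm=\varphi(\tau^\pm,y)+\lambda\sum_Kc_K(\beta(y))\,w_K^\pm\qquad\text{for all }y\in S_Y .
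\end{equation}
In that case, a two-state strategy is $(\varphi,\lambda)$-autocratic. For rational $\varphi$ and $\lambda$, the condition can be tested in polynomial time.
\end{theorem}

\begin{proof}
Given a solution, use two states with values $\theta^+$ and $\theta^-$. Start in a random state of mean value $0$. In state $\pm$, play $\tau^\pm$, and after class $K$ move to a random state of mean value $w_K^\pm$. If $\theta_t$ is the value of the state in round $t$, then Eq.~\ref{eq:lp} gives $\E\varphi(a_t,y_t)=\E\theta_t-\lambda\E\theta_{t+1}$, even against an opponent with delay $0$. The total telescopes to $0$.

Conversely, let $\Theta$ be the set of numbers $\theta$ such that some strategy has total $\theta$ against every exogenous sequence. The strategy space is compact in the product topology and totals are continuous, so $\Theta$ is compact. By hypothesis $0\in\Theta$. Let $\theta^+\coloneqq\max\Theta$ and $\theta^-\coloneqq\min\Theta$.

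Take a strategy that attains $\theta^+$, with initial mixed action $\tau^+$. Given class $K$ in round $0$, the pair $(a_0,o_0)$ has law $\tau^+(a)\gamma(\alpha(a),o)$ on that class, which does not depend on $y_0$. Averaging the continuation strategies with this law gives a strategy. Let $F_K(y_1,y_2,\dots)$ be its total. For every sequence,
\[
\theta^+=\varphi(\tau^+,y_0)+\lambda\sum_Kc_K(\beta(y_0))F_K(y_1,y_2,\dots).
\]
Since $\beta$ is onto and the $c_K$ are independent, each $F_K$ is constant. Its value $w_K^+$ therefore lies in $\Theta$. The same argument applies to $\theta^-$. Finally, all the conditions in the theorem are linear in the unknowns.
\end{proof}

\section{Autocratic strategies under incomplete monitoring}\label{sec:incomplete}

Throughout this section, $k\coloneqq d+5=75$.

\begin{theorem}\label{thm:main}
Let $P$ be incomplete and let $\lambda\in(0,1)$ be rational. There are fixed action sets $S_X,S_Y$, fixed maps $\alpha,\beta$, and an algorithm that converts each system into a rational $\varphi:S_X\times S_Y\to\R$, such that the following hold if $Y$ is uninformed or has delay at least $k$:
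\begin{enumerate}[(a)]
\item $\varphi\equiv0$ is $\lambda$-enforceable if and only if the system is positive. In particular, $\lambda$-enforceability is undecidable.
\item For the rotation system, $\varphi\equiv0$ is $\lambda$-enforceable, but no finite-state strategy is $(\varphi,\lambda)$-autocratic.
\end{enumerate}
\end{theorem}

The proof has three stages. We first extract from $P$ a smallest incomplete signal. We then build a game in which $X$ announces her last $k$ signals together with a vector $\xi$, and show that enforcement forces the announcements to be true. Finally, we show that the mean of $\xi$ must follow the recursion of Lemma~\ref{lem:readout}(b).

\subsection{Minimal incomplete experiments}

An \emph{experiment} is a pair $(Z,V)$, where $Z$ is a finite set and $V\subseteq\R^Z$ is a rational subspace of row vectors that contains a strictly positive vector. We write $\ip uf\coloneqq\sum_zu(z)f(z)$ and call $\ip u1$ the \emph{mass} of $u$. The polytope $Q\coloneqq V\cap\Delta(Z)$ spans $V$. The experiment is \emph{complete} if $V$ has a basis of probability vectors with disjoint supports.

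The structure $P$ defines an experiment $(Z^\circ,V^\circ)$, where
\[
Z^\circ\coloneqq\{(\alpha,o):\ell_{\alpha,o}\neq0\},\qquad L_\beta(\alpha,o)\coloneqq\frac{P(o\mid\alpha,\beta)}{|A|},\qquad V^\circ\coloneqq\operatorname{span}\{L_\beta:\beta\in B\}.
\]
This experiment is incomplete. Indeed, if $\nu_1,\dots,\nu_m$ were a basis with disjoint supports, then $L_\beta=\sum_ic_i(\beta)\nu_i$ with $c_1,\dots,c_m$ linearly independent. Each likelihood vector would be a multiple of some $c_i$, so $P$ would be complete.

Call $(Z',V')$ a \emph{retract} of $(Z,V)$ if there are rational stochastic matrices $R$, from $Z$ to $Z'$, and $I$, from $Z'$ to $Z$, such that
\[
VR\subseteq V',\qquad V'I\subseteq V,\qquad IR=\mathrm{Id}.
\]
A retract of a retract is a retract. From now on, $(Z,V)$ is an incomplete retract of $(Z^\circ,V^\circ)$ with $|Z|$ as small as possible, and $R,I$ are its matrices. This choice is modeled on the core of a graph \cite{HN}. Put $N\coloneqq V^\perp$, and fix a strictly positive rational $\omega\in Q$. Incompleteness implies $\dim V\geqslant2$.

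\begin{lemma}\label{lem:core}
The experiment $(Z,V)$ has the following properties.
\begin{enumerate}[(a)]
\item If $\rho:Z\to\R$ satisfies $\rho V\subseteq V$ (pointwise product), then $\rho$ is constant.
\item There is a rational $p:Z\to\R$ for which the identity is the only stochastic matrix $\Gamma$ with $V\Gamma\subseteq V$ and $\ip{u\Gamma}p=\ip up$ for all $u\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions with this property form an algebra containing the constants. That algebra contains the indicator of each level set $C$ of $\rho$, so $V$ is the direct sum of the spaces $V_C\coloneqq\mathbf 1_CV$. Some $(C,V_C)$ is incomplete, since otherwise $V$ would be complete. It is a retract: include $C$ in $Z$, and in the other direction send each point outside $C$ to a fixed rational probability vector in $V_C$. Minimality gives $C=Z$.

(b) Suppose that for every rational $p$ there is such a $\Gamma\neq\mathrm{Id}$. These matrices form a rational polytope, so we may take $\Gamma$ rational. The Ces\`aro limit of its powers is $R'I'$, where $R'$ gives the probabilities of absorption in the recurrent classes and the rows of $I'$ are the stationary laws of these classes. Then $I'R'=\mathrm{Id}$, $VR'I'\subseteq V$, and $\ip{uR'I'}p=\ip up$ for $u\in V$. Thus $VR'$ defines a retract on the set of recurrent classes. There are fewer than $|Z|$ classes, so this retract is complete.

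Let $\nu_1,\dots,\nu_m$ be a basis of $VR'$ consisting of probability vectors with disjoint supports $C_1,\dots,C_m$. These supports cover all the classes. Define
\[
p'(z)\coloneqq\sum_iR'(z,C_i)\ip{\nu_iI'}p .
\]
For $u\in V$ we have $uR'=\sum_i(uR')(C_i)\nu_i$, and so $\ip u{p'}=\ip up$. Since $\nu_iI'\in Q$, the values of $p'$ lie between the minimum and maximum of $\ip\cdot p$ on $Q$. For $u\in V$ with mass zero and $\|u\|_1=2$, it follows that
\[
\ip up=\ip u{p'}\leqslant\max_{\mu,\mu'\in Q}\ip{\mu-\mu'}p .
\]
This holds for all rational $p$, so by separation $u=\mu-\mu'$ for some $\mu,\mu'\in Q$. Because $\|u\|_1=2$, these two laws have disjoint supports, and $|u|=\mu+\mu'\in V$.

We have shown that $|u|\in V$ for every $u$ in the nonzero subspace $V_0\subset V$ of vectors with mass zero. Choose $u\in V_0$ that is nonzero in every coordinate not vanishing identically on $V_0$, and let $\rho\coloneqq\operatorname{sign}u$. For $u'\in V_0$ near $u$ we have $\rho u'=|u'|\in V$, so $\rho V_0\subseteq V$. Also $V=V_0+\R|u|$ and $\rho|u|=u$. Hence $\rho V\subseteq V$. But $\rho$ takes both of the values $\pm1$, contradicting (a).
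\end{proof}

The function $\ip\cdot p$ is not constant on $Q$, since otherwise the matrix with all rows equal to $\omega$ would violate (b). After a rational affine change of $p$, we may assume that its range on $Q$ is $[0,1]$. Fix $\mu^\pm\in Q$ with
\[
\ip{\mu^-}p=0,\qquad\ip{\mu^+}p=1 .
\]
Next we convert property (b) into a score that strictly favors reporting the true signal. The use of linear duality to elicit a signal follows a familiar pattern in mechanism design \cite{CM}.

\begin{lemma}\label{lem:score}
There are a constant $\gamma>0$, a nonzero rational $h:Z\to[-1,1]$ with $\omega h\in V$ and $\ip\omega h=0$, and a finite sum $S(z,r)=\sum_l\frac{u_l(z)}{\omega(z)}n_l(r)$ with $u_l\in V$ and $n_l\in N$, such that
\begin{equation}\label{eq:score}
h(z)\big(p(r)-p(z)\big)+S(z,r)-S(z,z)\leqslant-\gamma\qquad\text{whenever }r\neq z .
\end{equation}
\end{lemma}

\begin{proof}
Ignoring the bound on $h$, its rationality, and the condition $h\neq0$, the pairs $(h,S)$ form a linear space defined over the rationals. Suppose that no pair makes all the left-hand sides negative. By Gordan's theorem, there are weights $g(z,r)\geqslant0$, for $z\neq r$ and not all zero, such that the weighted sum of the left-hand sides vanishes for every pair. For small $\epsilon>0$, let $\Gamma\neq\mathrm{Id}$ be the stochastic matrix with off-diagonal entries $\epsilon g(z,r)/\omega(z)$. Then
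\[
\ip{u\Gamma-u}f=\epsilon\sum_{z\neq r}g(z,r)\frac{u(z)}{\omega(z)}\big(f(r)-f(z)\big).
\]
This vanishes for $u\in V$ and $f\in N$, so $V\Gamma\subseteq V$. It also vanishes when $f=p$ and $u\in V$ has mass zero. Since $\Gamma$ maps $Q$ into itself, it has a fixed point in $Q$. Therefore $\ip{u\Gamma}p=\ip up$ on all of $V$, contradicting Lemma~\ref{lem:core}(b).

So a strict solution exists, and we may take it rational and rescale it. Finally, $h\neq0$, because $S(z,r)-S(z,z)$ has mean zero when $z$ and $r$ are independent with law $\omega$.
\end{proof}

Put $\nu^\pm\coloneqq\omega(1\pm h)\in Q$, and note that $\ip{\nu^+}h>0$. Also fix two distinct vertices $\mu_0,\mu_1$ of $Q$. Neither support contains the other. For instance, if the support of $\mu_1$ contained that of $\mu_0$, then $\mu_1\pm\epsilon(\mu_0-\mu_1)$ would lie in $Q$ for small $\epsilon$. We can therefore choose $\zeta_0,\zeta_1\in Z$ with $\mu_b(\zeta_b)>0=\mu_{1-b}(\zeta_b)$.

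\subsection{A game of reports}

Given a system, set $M(\zeta_b)\coloneqq M_b$, and $M(z)\coloneqq0$ for all other $z\in Z$. For $u\in Q$ write $M(u)\coloneqq\sum_zu(z)M(z)$. Then
\begin{equation}\label{eq:letters}
M(\mu_b)=\mu_b(\zeta_b)M_b .
\end{equation}

An action for $X$ is $a=(\alpha,r_1,\dots,r_k,\xi)\in S_X\coloneqq A\times Z^k\times\Xi$. We call $r_i$ the report in \emph{slot} $i$. It is meant to be the signal received $i$ rounds ago. Let $\mathcal T$ be the finite set consisting of the following functions on $S_X$, called \emph{tests}:
\begin{itemize}
\item the zero function;
\item $\mathbf 1[\alpha=\alpha']-1/|A|$, for each $\alpha'\in A$;
\item $n(r_i)\,g$, where $1\leqslant i\leqslant k$, the vector $n$ is in a fixed rational basis of $N$, and $g$ is the indicator of one value of $((r_j)_{j\neq i},\xi)$.
\end{itemize}
An action for $Y$ is $(\beta,T)\in S_Y\coloneqq B\times\mathcal T$. The maps to $A$ and $B$ are the projections.

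For $1\leqslant j\leqslant d$, define
\[
G_j(x_1,\dots,x_{k-1})\coloneqq p(x_1)\,\big(1-p(x_2)\big)\,h(x_{j+3})\,p(x_{k-1}).
\]
The four indices are distinct because $4\leqslant j+3\leqslant k-2$. Let
\[
\Psi(a)\coloneqq\sum_{j=1}^d\Big[G_j(r_2,\dots,r_k)\,\xi_j-\lambda\,G_j(r_1,\dots,r_{k-1})\,\big(M(r_k)\xi+v\big)_j\Big].
\]
For a small rational $\eta\in(0,1)$, to be chosen below, put $\Lambda\coloneqq\sum_{i=1}^k(\lambda\eta)^i$ and
\begin{equation}\label{eq:phi}
\varphi\big(a,(\beta,T)\big)\coloneqq\sum_{i=1}^k\eta^ip(r_i)-\Lambda\ip{L_\beta R}p+\eta^{k+1}\Psi(a)+T(a).
\end{equation}
Informally, each action of $Y$ creates a debt, which $X$ repays in $k$ installments by passing the signal through her slots. The tests restrict the joint law of her reports. The term $\Psi$ cancels over time if $\xi$ follows the recursion. We write $a_t=(\alpha_t,r_1^t,\dots,r_k^t,\xi^t)$ and $y_t=(\beta_t,T_t)$.

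\begin{proposition}\label{prop:sufficient}
If the system is positive, and $Y$ is uninformed or has delay at least $k$, then $\varphi\equiv0$ is $\lambda$-enforceable.
\end{proposition}

\begin{proof}
Before play, $X$ draws $z_{-k},\dots,z_{-1}$ independently from $\mu^-$. In each round she draws $\alpha_t$ uniformly, and after observing $o_t$ she draws $z_t$ from $R((\alpha_t,o_t),\cdot)$. Given the past and $\beta_t$, the law of $z_t$ is $L_{\beta_t}R\in Q$. She keeps a vector defined by $\hat x_0=0$ and $\hat x_{t+1}=M(z_{t-k})\hat x_t+v$. She reports $r_i^t=z_{t-i}$ and draws $\xi^t$ with mean $\hat x_t$, which Lemma~\ref{lem:readout}(a) allows.

Condition on $Y$'s randomization and on all actions, observations, and signals with time index at most $t-k-1$. This determines $\hat x_t$ and all of $Y$'s actions through round $t$. The coordinates $\alpha_t,r_1^t,\dots,r_k^t,\xi^t$ are then independent, $\alpha_t$ is uniform, and each report has a law in $Q$. Hence $\E T_t(a_t)=0$.

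The first two terms of Eq.~\ref{eq:phi} have discounted sum
\[
\sum_{t\geqslant0}\lambda^t\Big(\sum_i\eta^i\E p(z_{t-i})-\Lambda\E p(z_t)\Big)=0,
\]
since $\E p(z_s)=0$ for $s<0$. Finally, $\E\Psi(a_t)=J_t-\lambda J_{t+1}$, where $J_t\coloneqq\E\sum_jG_j(z_{t-2},\dots,z_{t-k})\hat x_{t,j}$ is bounded and $J_0=0$. So the total is $0$.
\end{proof}

\subsection{Virtual opponents}

For the converse, fix any strategy for $X$ whose total is $0$ against every exogenous sequence. Since this condition is linear, it extends to signed mixtures of sequences.

Choose a linear map $b:V\to\R^B$ with $\sum_\beta b_\beta(u)L_\beta=uI$. For $u\in Q$, the weights $b_\beta(u)$ sum to $1$, though some may be negative. Nevertheless,
\[
P_u(o\mid\alpha)\coloneqq\sum_\beta b_\beta(u)P(o\mid\alpha,\beta)=|A|\,(uI)(\alpha,o)
\]
is a probability distribution on $O$ for each $\alpha$, where $uI$ is taken to be zero outside $Z^\circ$. For a sequence $q=(q_t)_{t\geqslant0}$ in $Q$, let $\Prob_q$ and $\E_q$ describe $X$'s play when $o_t$ is drawn from $P_{q_t}(\cdot\mid\alpha_t)$. We write $\Prob_u$ and $\E_u$ when $q_t=u$ for all $t$.

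Since $IR=\mathrm{Id}$, the rows of $I$ have disjoint supports. Let $z_t$ be the unique $z\in Z$ with $I(z,(\alpha_t,o_t))>0$. With the convention $q_s\coloneqq\mu^-$ for $s<0$, define
\[
\Delta_i^t(q)\coloneqq\E_qp(r_i^t)-\ip{q_{t-i}}p .
\]
We say that a function \emph{avoids slot $i$} if it depends only on $((r_j^t)_{j\neq i},\xi^t)$.

\begin{lemma}\label{lem:virtual}
For every sequence $q$ in $Q$, the following hold.
\begin{enumerate}[(a)]
\item If $q_s=\omega$, then replacing $q_s$ by $u\in Q$ multiplies the probability of each history that includes round $s$ by $u(z_s)/\omega(z_s)$.
\item $\E_qT(a_t)=0$ for all $T\in\mathcal T$ and all $t$. In particular, $z_t$ has law $q_t$.
\item If $g$ avoids slot $i$ and $|g|\leqslant1$, then $|\E_q[p(r_i^t)g]|\leqslant\E_qp(r_i^t)$. The same is true with $1-p$ in place of $p$.
\item $\sum_{t\geqslant0}\lambda^t\big[\sum_i\eta^i\Delta_i^t(q)+\eta^{k+1}\E_q\Psi(a_t)\big]=0$.
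\end{enumerate}
\end{lemma}

\begin{proof}
(a) The only factor that depends on $q_s$ is the probability of $o_s$, which is $|A|\,q_s(z_s)\,I(z_s,(\alpha_s,o_s))$.

(b) In an exogenous sequence, replace $(\beta_t,0)$ by $(\beta_t,T)$. This leaves $X$'s play unchanged and adds $\lambda^t\E T(a_t)$ to the total, so $\E T(a_t)=0$. Average over $\beta_0,\dots,\beta_{t-1}$ with weights $\prod_sb_{\beta_s}(q_s)$ to get $\E_qT(a_t)=0$. In particular $\alpha_t$ is uniform, so $(\alpha_t,o_t)$ has law $q_tI$.

(c) By (b), the conditional law of $r_i^t$ given $((r_j^t)_{j\neq i},\xi^t)$ is orthogonal to $N$. It therefore lies in $Q$, and the conditional mean of $p(r_i^t)$ lies in $[0,1]$.

(d) Use only the zero test. Average the total over $\beta_0,\dots,\beta_{m-1}$ with the weights above, keeping later actions fixed. The result is $0$. Since each $P_{q_s}$ is a probability kernel, the rounds from $m$ on contribute $O(\lambda^m)$. Also $\sum_\beta b_\beta(u)\ip{L_\beta R}p=\ip{uIR}p=\ip up$. Let $m\to\infty$ and use $\Lambda\sum_t\lambda^t\ip{q_t}p=\sum_t\lambda^t\sum_i\eta^i\ip{q_{t-i}}p$.
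\end{proof}

From here on, $C$ and the constants in $O(\cdot)$ depend only on $P$, $\lambda$, and the objects fixed in Section~4.1. They do not depend on $\eta$, the system, the strategy, or the round.

The next lemma is where incompleteness matters. It says that if a slot reports its signal accurately, then the other reports and $\xi$ are nearly independent of that signal. It is analogous to the principle in quantum information that a measurement which disturbs no state in an irreducible family reveals nothing about the state \cite{KI}.

\begin{lemma}\label{lem:ns}
Let $1\leqslant i\leqslant\min\{k,t\}$ and $s=t-i$. Let $q'$ be $q$ with $q_s$ replaced by $\omega$, and put $\epsilon\coloneqq\Prob_{q'}(r_i^t\neq z_s)$. If $g$ avoids slot $i$, $f:Z\to\R$, and $|f|,|g|\leqslant1$, then
\[
\big|\E_q[f(r_i^t)g]-\ip{q_s}f\,\E_{q'}g\big|\leqslant C\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\rho(z)\coloneqq\E_{q'}[g\mid z_s=z]$. By Lemma~\ref{lem:virtual}(a) and (b), if round $s$ is given any law $u\in Q$, then
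\begin{equation}\label{eq:rho}
\E[f(r_i^t)g]=\ip u{f\rho}+O(\epsilon).
\end{equation}
For $f=n\in N$, the left-hand side is $0$ by Lemma~\ref{lem:virtual}(b). Thus $\ip{\rho u}n=O(\epsilon)$ for all vertices $u$ of $Q$ and all basis vectors $n$ of $N$. The kernel of the fixed linear map $\rho\mapsto(\ip{\rho u}n)_{u,n}$ consists of the functions with $\rho V\subseteq V$, which are the constants by Lemma~\ref{lem:core}(a). Hence $\rho=\ip\omega\rho+O(\epsilon)=\E_{q'}g+O(\epsilon)$. Substitute this in Eq.~\ref{eq:rho}.
\end{proof}

\subsection{Enforcement requires truthful reports}

\begin{proposition}\label{prop:truth}
There is $\eta_0>0$, independent of the system and the strategy, such that the following holds for $\eta<\eta_0$. For every $q$, we have $r_i^t=z_{t-i}$ almost surely when $i\leqslant t$, and $\E_qp(r_i^t)=0$ when $i>t$.
\end{proposition}

\begin{proof}
Define
\[
e_i\coloneqq\sup_{t\geqslant i}\Prob_\omega(r_i^t\neq z_{t-i}),\qquad\mathcal E\coloneqq\sum_{i=1}^k\eta^ie_i .
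\]
If $q_s=\omega$ for all $0\leqslant s<t-k$, then Lemma~\ref{lem:virtual}(a) shows that the error in Lemma~\ref{lem:ns} is at most $Ce_i$. Taking $f=1$ gives the following \emph{replacement rule} for such sequences: if $g$ is bounded by $C$ and avoids slot $j$, then changing $q_{t-j}$ changes $\E_qg$ by at most $Ce_j$.

\emph{Step 1: slots that have not yet received a signal.} Take $q_t=\mu^-$ for all $t$. Then $\Delta_i^t=\E_{\mu^-}p(r_i^t)\geqslant0$. Each of the $2d$ summands of $\Psi$ is $p(r_1)$ or $p(r_2)$ times a bounded function that avoids that slot. So $|\E_{\mu^-}\Psi(a_t)|\leqslant C(\Delta_1^t+\Delta_2^t)$ by Lemma~\ref{lem:virtual}(c). For small $\eta$, Lemma~\ref{lem:virtual}(d) forces every $\Delta_i^t$ to vanish. If $t<i$, then all past rounds correspond to slots below $i$, and the replacement rule gives
\begin{equation}\label{eq:start}
0\leqslant\E_qp(r_i^t)\leqslant C\sum_{j<i}e_j\qquad\text{for all $q$ and all $t<i$.}
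\end{equation}

\emph{Step 2: two virtual opponents.} Fix $s\geqslant0$ and consider
\[
q^\pm\coloneqq(\underbrace{\omega,\dots,\omega}_{s\text{ rounds}},\nu^\pm,\mu^\pm,\mu^\pm,\dots).
\]
Write $\E_\pm$ for $\E_{q^\pm}$. For $m\geqslant1$ and $t=s+m$, put
\[
D_{i,m}\coloneqq\Delta_i^t(q^+)-\Delta_i^t(q^-),\qquad H_m\coloneqq\E_+\Psi(a_t)-\E_-\Psi(a_t).
\]
Subtract the two instances of Lemma~\ref{lem:virtual}(d). Rounds up to $s$ cancel, leaving
\begin{equation}\label{eq:difference}
\sum_{m\geqslant1}\lambda^m\Big[\sum_i\eta^iD_{i,m}+\eta^{k+1}H_m\Big]=0 .
\end{equation}
We bound $D_{i,m}$ in three cases.
\begin{enumerate}[(i)]
\item If $m>i$, then $q^\pm_{t-i}=\mu^\pm$, so
\[
D_{i,m}=-\E_+[1-p(r_i^t)]-\E_-p(r_i^t).
\]
Both expectations are nonnegative, and $D_{i,m}\leqslant0$.

\item If $m<i$, then the past rounds in which $q^+$ and $q^-$ differ correspond to slots $1,\dots,m$. The replacement rule gives $|D_{i,m}|\leqslant C\sum_{j<i}e_j$.

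\item If $m=i$, replace the laws of rounds $s+1,\dots,t-1$ by $\omega$, at a cost of $C\sum_{j<i}e_j$. By Lemma~\ref{lem:virtual}(a) and (b), what remains is $2\E_\omega[h(z_s)(p(r_i^t)-p(z_s))]$. The same two statements give $\E_\omega S(z_s,r_i^t)=0$, because $Q$ spans $V$. Also $\E_\omega S(z_s,z_s)=\sum_l\ip{u_l}{n_l}=0$. Eq.~\ref{eq:score} now yields
\[
D_{i,i}\leqslant-2\gamma\,\Prob_\omega(r_i^{s+i}\neq z_s)+C\sum_{j<i}e_j .
\]
\end{enumerate}

\emph{Step 3: the contribution of $\Psi$.} Suppose first that $m\geqslant4$, so slots $1,2,3$ fall under case (i). Each summand of $\Psi$ has a factor $p$ and a factor $1-p$ among these slots. Apply Lemma~\ref{lem:virtual}(c) to the former under $q^-$ and to the latter under $q^+$. This gives $|H_m|\leqslant C\sum_{i\leqslant3}|D_{i,m}|$. For small $\eta$, therefore,
\[
\sum_{i\leqslant3}\eta^iD_{i,m}+\eta^{k+1}H_m\leqslant0 .
\]

Now suppose that $m\leqslant3$. Each summand has factors $h(r_l)$ and $p(r_{l'})$ with $4\leqslant l<l'$, and no other factor involves these two slots. If $l'>t$, then its expectation is $O(\sum_je_j)$ by Lemma~\ref{lem:virtual}(c) and Eq.~\ref{eq:start}. If $l'\leqslant t$, then $0\leqslant t-l<s$, so $q^\pm_{t-l}=\omega$. Since $\ip\omega h=0$, Lemma~\ref{lem:ns} shows that its expectation is $O(e_l)$. Thus $|H_m|\leqslant C\sum_je_j$.

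\emph{Step 4: conclusion.} Inserting these bounds in Eq.~\ref{eq:difference} gives
\[
2\gamma\sum_i(\lambda\eta)^i\,\Prob_\omega(r_i^{s+i}\neq z_s)\leqslant C\sum_i\eta^i\sum_{j<i}e_j+C\eta^{k+1}\sum_je_j\leqslant C\eta\,\mathcal E .
\]
Since $s$ was arbitrary, $\eta^ie_i\leqslant C\eta\,\mathcal E$ for each $i$, and hence $\mathcal E\leqslant C\eta\,\mathcal E$. For small $\eta$ this forces $\mathcal E=0$. Truthfulness under $\Prob_\omega$ implies truthfulness under every $\Prob_q$ by Lemma~\ref{lem:virtual}(a). The statement for $i>t$ follows from Eq.~\ref{eq:start}.
\end{proof}

We now fix a rational $\eta<\eta_0$. The same $\eta$ serves for all systems, so Eq.~\ref{eq:phi} is computable from the system.

\subsection{Enforcement requires the recursion}

\begin{proposition}\label{prop:recursion}
For $t\geqslant k$, the vector $x_t\coloneqq\E_q\xi^t$ depends only on $q_0,\dots,q_{t-k-1}$, and
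\[
x_{t+1}=M(q_{t-k})\,x_t+v .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:truth}, every $\Delta_i^t(q)$ is zero, and Lemma~\ref{lem:ns} holds with no error. Applying that lemma to one slot at a time shows that, for $t\geqslant k$, the vector $x_t$ does not depend on $q_{t-k},\dots,q_{t-1}$, and
\[
\E_q\Big[\xi^t\prod_{i=1}^kf_i(r_i^t)\Big]=x_t\prod_{i=1}^k\ip{q_{t-i}}{f_i}\qquad\text{for all }f_1,\dots,f_k .
\]
The same factorization holds without $\xi^t$. For $t=k-1$, slots $1,\dots,k-1$ factor out in the same way, leaving an expectation that does not depend on $q$. A summand of $\Psi(a_t)$ whose last factor $p$ is in a slot $i>t$ has mean zero, by Proposition~\ref{prop:truth} and Lemma~\ref{lem:virtual}(c).

Pair the first part of $\Psi(a_{t+1})$ with the second part of $\Psi(a_t)$. Lemma~\ref{lem:virtual}(d) becomes
\begin{equation}\label{eq:triangular}
\sum_{t\geqslant k-1}\lambda^{t+1}\ip{q_{t-1}}p\big(1-\ip{q_{t-2}}p\big)\ip{q_{t-k+1}}p\sum_{j=1}^d\ip{q_{t-j-3}}h\,\delta_{t,j}=0 .
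\end{equation}
Here $\delta_{k-1}$ is a constant vector. For $t\geqslant k$, the vector $\delta_t\coloneqq x_{t+1}-M(q_{t-k})x_t-v$ depends only on $q_0,\dots,q_{t-k}$.

Fix $t\geqslant k$, an index $j$, and $q_0,\dots,q_{t-k}$. Set $q_{t-k+1}=\mu^+$, $q_{t-j-3}=\nu^+$, and $q_{t-2}=\mu^-$. Give the other rounds between $t-k+2$ and $t-3$ the law $\omega$, and give all rounds from $t$ on the law $\mu^-$. Compare Eq.~\ref{eq:triangular} for $q_{t-1}=\mu^+$ and for $q_{t-1}=\mu^-$. Terms with index below $t$ do not involve $q_{t-1}$. Terms with index above $t$ vanish because $\ip{\mu^-}p=0$. The term with index $t$ equals $\lambda^{t+1}\ip{\nu^+}h\,\delta_{t,j}$ in the first case and $0$ in the second. Hence $\delta_{t,j}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the system is positive, then Proposition~\ref{prop:sufficient} gives an autocratic strategy. Conversely, take any autocratic strategy. For a binary word $w$ of length $n$, let $x(w)\coloneqq\E_q\xi^{n+k}$, where $q=(\mu_{w_1},\dots,\mu_{w_n},\omega,\omega,\dots)$. Proposition~\ref{prop:recursion} and Eq.~\ref{eq:letters} give
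\[
x(wb)=\mu_b(\zeta_b)M_bx(w)+v .
\]
Also $x(w)_1\geqslant0$, since $\xi_1\in\{0,1\}$. By Lemma~\ref{lem:readout}(b) the system is positive. Together with Lemma~\ref{lem:pcp}, this proves (a).

If the strategy has finitely many states, then each $u\in Q$ induces a stochastic transition matrix $W_u$ on them. Consequently $x(000(10)^n)_1=\iota^\top(W_{\mu_1}W_{\mu_0})^n\jmath$ for nonnegative vectors $\iota$ and $\jmath$. For the rotation system, which is positive, this contradicts Lemma~\ref{lem:readout}(c). This proves (b).
\end{proof}

Combining Theorems~\ref{thm:complete} and~\ref{thm:main} gives the dichotomy.

\begin{corollary}\label{cor:dichotomy}
For a monitoring structure $P$ and a rational $\lambda\in(0,1)$, the following are equivalent:
\begin{enumerate}[(a)]
\item $P$ is complete;
\item in every game over $P$, each $\lambda$-enforceable relationship is enforced by a two-state strategy;
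\item in every game over $P$, each $\lambda$-enforceable relationship is enforced by a finite-state strategy;
\item $\lambda$-enforceability against an uninformed opponent is decidable for rational games over $P$;
\item the problem in (d) is decidable in polynomial time.
\end{enumerate}
\end{corollary}

\begin{remark}
The need for many states is not confined to one discount factor. Take the game of Theorem~\ref{thm:main}(b) with $Y$ uninformed. It is $\lambda'$-enforceable for every $\lambda'\in[\lambda,1)$. Indeed, if $X$ restarts her strategy with probability $1-\lambda/\lambda'$ after each round, then each run contributes $0$ in expectation. On the other hand, the strategies with at most $n$ states form a compact set, and totals are continuous in the strategy and the discount factor. So for every $n$ there is an interval of discount factors on which enforcement is possible but $n$ states are not enough.
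\end{remark}

\section{Applications and examples}\label{sec:applications}

\subsection{Donation game with observation errors}

Let $a,y\in\{0,1\}$ indicate cooperation, with $u_X=by-ca$, $u_Y=ba-cy$, and $b>c>0$. Suppose that $X$ misreads $y$ with probability $\varepsilon<1/2$. This structure is complete. For $\chi\geqslant1$, the relationship $\kappa-\pi_X=\chi(\kappa-\pi_Y)$ corresponds to
\[
\varphi(a,y)=(c+\chi b)a-(b+\chi c)y-(\chi-1)\kappa .
\]
Put $\varepsilon'\coloneqq\varepsilon/(1-2\varepsilon)$. The unbiased estimate of $y$ from the observation $K$ is $\hat y_K\in\{1+\varepsilon',-\varepsilon'\}$, and Eq.~\ref{eq:lp} reads $\theta^\pm=\varphi(\tau^\pm,\hat y_K)+\lambda w_K^\pm$. It implies
\[
(1-\lambda)\theta^+\leqslant\varphi(1,1+\varepsilon'),\qquad(1-\lambda)\theta^-\geqslant\varphi(0,-\varepsilon'),\qquad\lambda(\theta^+-\theta^-)\geqslant\frac{b+\chi c}{1-2\varepsilon}.
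\]
Conversely, if the first two hold with equality and the third holds, then $\tau^+=1$ and $\tau^-=0$ satisfy Eq.~\ref{eq:lp} for some $w_K^\pm\in[\theta^-,\theta^+]$. Adding the requirement $\theta^-\leqslant0\leqslant\theta^+$, we find that the relationship is $\lambda$-enforceable if and only if
\[
\lambda\geqslant\frac{b+\chi c}{(1-2\varepsilon)(c+\chi b)}\qquad\text{and}\qquad(b+\chi c)\varepsilon'\leqslant(\chi-1)\kappa\leqslant(\chi-1)(b-c)-(b+\chi c)\varepsilon' .
\]
Any positive error rate thus rules out exactly extortionate ($\kappa=0$) and exactly generous ($\kappa=b-c$) relationships. Obstructions of this kind were found for memory-one strategies in \cite{HRZ}. Theorem~\ref{thm:complete} shows that, with discounting, no amount of memory overcomes them.

\subsection{Missed observations and inspection}

When $|B|=2$, a structure is complete exactly when at most two likelihood ratios occur. Theorem~\ref{thm:main} therefore applies to games over each of the following structures:
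\begin{itemize}
\item $X$ sees a bit chosen by $Y$, except that with a fixed probability in $(0,1)$ she sees nothing;
\item $X$ sees two independent copies of the bit, each flipped with a fixed probability in $(0,1/2)$;
\item $X$ chooses whether to inspect, and sees the bit if and only if she does.
\end{itemize}
The second example shows that a more informative signal can move a structure from the tractable side of the dichotomy to the undecidable side. The third involves no noise at all.

\subsection{An informed opponent and almost perfect observation}

In Theorem~\ref{thm:main}, $X$ never sees which test $Y$ chose, and $Y$ learns about $X$'s play late. For a suitable erasure channel, both features can be removed.

\begin{theorem}\label{thm:erasure}
Fix rational $\lambda,\varepsilon\in(0,1)$. There are fixed action sets and rational numbers $\varepsilon_y\in[0,\varepsilon]$, for $y\in S_Y$, with the following property. Suppose that $X$ observes $y$ exactly with probability $1-\varepsilon_y$ and otherwise observes a blank, $*$. Suppose that $Y$ observes each action of $X$ immediately, and learns each of her observations one round late or never. Then $\lambda$-enforceability of a rational $\varphi$ is undecidable, and some $\lambda$-enforceable $\varphi$ has no finite-state autocratic strategy.
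\end{theorem}

\begin{proof}
\emph{The game.} Let $n\coloneqq2d+1$ and $\delta\coloneqq1/(36n^2)$. Player $Y$ has \emph{regular} actions $y\in\{0,\dots,n\}$, with $p_y\coloneqq y/n$ and $\varepsilon_y\coloneqq\varepsilon f(p_y)$, where $f(p)\coloneqq(1+3p-p^2)/3$. On $[0,1]$, both $f$ and $f'$ take values in $[1/3,1]$. Let $g_0=g_n=0\in\R^d$, and let $g_1,\dots,g_{2d}$ be the unit coordinate vectors and their negatives.

An action for $X$ is $(r,\xi)$, with $r\in\{0,\dots,n,*\}$ and $\xi\in\Xi$. Given a system and a mixed action $\tau$, define $m(y,\xi)\coloneqq\tau(y,\xi)/(1-\varepsilon_y)$ for regular $y$, and
\begin{align*}
T_\xi(\tau)&\coloneqq\tau(*,\xi)-\sum_y\varepsilon_ym(y,\xi),\\
\Pi(\tau)&\coloneqq\sum_{y,\xi}m(y,\xi)\,(p_y+\delta\,g_y\cdot\xi),\\
F(\tau)&\coloneqq v+\sum_{b\in\{0,1\}}\sum_\xi\tau(b,\xi)M_b\xi .
\end{align*}
Write $\|T\|\coloneqq|\Xi|\max_\xi|T_\xi|$. Since $\sum m=1-\sum_\xi T_\xi$, we have $0\leqslant\Pi\leqslant1+\|T\|$. For regular $y$, set
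\[
\varphi(\tau,y)\coloneqq\Pi(\tau)-\lambda\big(p_y+\delta\,g_y\cdot F(\tau)\big).
\]
Player $Y$ also has \emph{checks} $(b,\pm,\xi)$, with $b\in\{0,1\}$ and $\xi\in\Xi$. These are never erased, and
\[
\varphi\big(\tau,(b,\pm,\xi)\big)\coloneqq\Pi(\tau)-\lambda b\pm|\Xi|\,T_\xi(\tau).
\]

\emph{Positive systems give enforceable relationships.} After a regular action or a blank, $X$ reports her observation as $r$. After a check $(b,\pm,\xi)$, she simulates an observation of the regular action $bn$ and reports that. In round $0$ she simulates an observation of action $0$. She draws $\xi^t$ with mean $\hat x_t$, where $\hat x_0=0$, $\hat x_{t+1}=M_{r^t}\hat x_t+v$ if $r^t\in\{0,1\}$, and $\hat x_{t+1}=v$ otherwise. Lemma~\ref{lem:readout}(a) allows this.

Condition on $Y$'s randomization and on all play through round $t$, except the real or simulated observation of round $t$. This determines $y_{t+1}$ and $\hat x_{t+1}$. The conditional law of $a_{t+1}$ has $T_\xi=0$ for all $\xi$. It has $\Pi=p_{y_t}+\delta\,g_{y_t}\cdot\hat x_{t+1}$ if $y_t$ is regular, and $\Pi=b$ if $y_t$ is a check. Moreover, averaging $F(a_t)$ over the draw of $\xi^t$ gives $\hat x_{t+1}$. The law of $a_0$ has $T_\xi=0$ and $\Pi=0$. Therefore $\E\varphi(a_t,y_t)=\E\Pi(a_t)-\lambda\E\Pi(a_{t+1})$, and the total is $0$.

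\emph{Enforceable relationships come from positive systems.} Take an autocratic strategy. After an exogenous prefix $w$, let $\tau(w)$ be $X$'s mean action and $\theta(w)$ her expected continuation total. The latter is bounded and does not depend on $Y$'s later actions, and
\[
\theta(w)=\varphi(\tau(w),y)+\lambda\theta(wy)\qquad\text{for all }y\in S_Y .
\]
Against any $\tau$, some check gives $\varphi=\Pi-\lambda-\|T\|\leqslant1-\lambda$, and another gives $\varphi=\Pi+\|T\|\geqslant0$. Taking the supremum and infimum over $w$ shows that $0\leqslant\theta\leqslant1$. The same two checks then give $\Pi+\|T\|\leqslant\theta(w)\leqslant\Pi-\|T\|$ at $\tau(w)$. So every $T_\xi(\tau(w))$ vanishes and $\theta(w)=\Pi(\tau(w))$. For regular $y$, it follows that
\begin{equation}\label{eq:promise}
\Pi(\tau(wy))=p_y+\delta\,g_y\cdot x(w),\qquad\text{where }x(w)\coloneqq F(\tau(w)).
\end{equation}

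Fix $w$, and let $m_y$ be the vector $m$ associated with $\tau(wy)$. It is a probability vector. Let $\tau_*$ be $X$'s mean action after $w$ followed by a blank. It does not depend on $y$, and $\tau(wy)\geqslant\varepsilon_y\tau_*$. By Eq.~\ref{eq:promise}, $\tau(w0)$ uses only the reports $0$ and $*$, while $\tau(wn)$ uses only $n$ and $*$. Hence $\tau_*$ uses only $*$. Let $\varrho$ be its law of $\xi$, with mean $\bar x$. For each regular $y$ and each $\xi$,
\begin{equation}\label{eq:dominate}
\sum_{y'}\varepsilon_{y'}m_y(y',\xi)=\tau(wy)(*,\xi)\geqslant\varepsilon_y\varrho(\xi).
\end{equation}

Draw $(y',\xi)$ from $m_y$ and let $e\coloneqq\Prob(y'\neq y)$. Since $\varepsilon_{y'}\leqslant3\varepsilon_y$, Eq.~\ref{eq:dominate} shows that the positive part of $\varrho-m_y(y,\cdot)$ has mass at most $3e$. The whole vector has mass $e$, so $\|\varrho-m_y(y,\cdot)\|_1\leqslant5e$. Thus $|\E[g_{y'}\cdot\xi]-g_y\cdot\bar x|\leqslant6e$. Summing Eq.~\ref{eq:dominate} over $\xi$ gives
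\[
0\leqslant\E f(p_{y'})-f(p_y)=f'(p_y)\,\E[p_{y'}-p_y]-\tfrac13\E\big[(p_{y'}-p_y)^2\big],
\]
so $\E[p_{y'}-p_y]\geqslant e/(3n^2)=12\delta e$. By Eq.~\ref{eq:promise},
\[
g_y\cdot(x(w)-\bar x)\geqslant\delta^{-1}\E[p_{y'}-p_y]-6e\geqslant6e .
\]
The vectors $g_y$ include every coordinate direction with both signs. Therefore $x(w)=\bar x$, and then $e=0$ and $m_y(y,\cdot)=\varrho$ for every regular $y$. It follows that $x(w)_1\geqslant0$ and $x(wb)=(1-\varepsilon_b)M_bx(w)+v$ for $b\in\{0,1\}$. By Lemma~\ref{lem:readout}(b) the system is positive, and Lemma~\ref{lem:pcp} gives undecidability.

Finally, $x(w)_1$ is the probability that $\xi_1=1$ after the prefix $w0$. For the rotation system, Lemma~\ref{lem:readout}(c) therefore excludes finite-state strategies, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}

The universality of two-point strategies rests on a statistical property of what the enforcer observes. Under complete monitoring, a constraint that holds on average over her signals must hold after each class of signals separately, so one number summarizes the past. Under incomplete monitoring, imbalances after different signals can offset one another. Theorem~\ref{thm:main} shows that any such possibility, however slight, is enough for a single constraint to encode an undecidable problem. For these structures, no computable criterion for enforceability at a given rational discount factor can cover all games.

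The dichotomy classifies monitoring structures, and it does not say that each game over an incomplete structure is hard. Our games have very large action sets. We do not know how much memory is needed in small examples such as the prisoner's dilemma with missed observations. The results also concern exact enforcement with discounting, and they do not address approximate enforcement or limiting averages.

One further question is what happens when the opponent's information is fixed as well. Theorem~\ref{thm:complete} holds whatever he observes, and Theorem~\ref{thm:erasure} shows that undecidability can persist when he sees every action. It remains open whether every incomplete structure is undecidable against such an opponent.

\end{document}
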